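\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\run}{\mathrm{run}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\word}{\mathrm{word}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CN}{\mathcal{N}}

\begin{document}
\title{Tight Bounds under SETH for Scheduling with Memory Constraints on Graphs of Small Tree-width, Cutwidth or Clique-width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Scheduling with Memory Constraints}
\institute{}
\maketitle

\begin{abstract}
We consider makespan minimization on a fixed number $k\geq 2$ of machines with limited memory, where a job needs the data of its neighbors in a graph $G$. Angel, Morais and Regnault gave a bi-criteria FPTAS for graphs of bounded tree-width, with the tree-width in the exponent of the number of jobs, and asked about clique-width and planar graphs. Assuming the Strong Exponential Time Hypothesis (SETH), we determine how far the dependence on the width can be improved. Given a decomposition of width $w$, there is a bi-criteria FPTAS running in time $\beta^w$ times a polynomial in the input size and $1/\varepsilon$, where $\beta=k2^{k-1}$ for tree-width, $\beta=k(k+1)/2$ for cutwidth, and $\beta=(2^k-1)^2-k2^k+k(k+1)$ for clique-width. Our main result is that, under SETH, none of these bases can be decreased, for any $k\geq 2$. For $k\geq 3$, the first two lower bounds hold on planar graphs of maximum degree at most $5k$, and these graphs admit no bi-criteria FPTAS unless $\mathbf{P}=\mathbf{NP}$.
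\end{abstract}

\section{Introduction}
This paper is about the limits of approximation schemes for the problem $Pk|G,mem|C_{max}$ of~\cite{ACLMR16,AMR22}. The problem models the distribution of a mesh among the processors of a numerical simulation. To update a cell, a processor must hold that cell and the cells around it. Cells near the border between two subdomains are therefore stored several times, and a partition that balances the work may not fit in memory.

An instance consists of a graph $G=(J,E)$ on $n$ jobs, a processing time $p_j\in\mathbb{N}$ and a memory size $m_j\in\mathbb{N}$ for every job (zero is allowed), and capacities $M_1,\ldots,M_k\in\mathbb{N}$. The number $k\geq 2$ of machines is a constant, and $[k]:=\{1,\ldots,k\}$. A \emph{schedule} is a map $\sigma:J\to[k]$. Let $J_l:=\sigma^{-1}(l)$, and let $\CN[J_l]$ consist of $J_l$ and its neighbors. Machine $l$ has load $\sum_{j\in J_l}p_j$ and uses memory $\sum_{j\in\CN[J_l]}m_j$. The schedule is \emph{feasible} if every machine $l$ uses memory at most $M_l$. The goal is a feasible schedule that minimizes the \emph{makespan}, which is the largest load.

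A \emph{bi-criteria scheme} receives $\varepsilon\in(0,1]$ and an instance that has a feasible schedule. It returns a schedule whose makespan is at most $1+\varepsilon$ times the optimum, and in which machine $l$ uses memory at most $(1+\varepsilon)M_l$. It is a \emph{bi-FPTAS} on a class of graphs if, on that class, its running time is polynomial in $1/\varepsilon$ and in the input length $|I|$.

Angel et al.~\cite{ACLMR16} gave a scheme that is fixed-parameter tractable in the path-width of $G$. Angel, Morais and Regnault~\cite{AMR22} obtained a bi-FPTAS for bounded tree-width, whose running time contains a factor $n^{O(k\cdot tw(G))}$. Their algorithm maintains a \emph{combinatorial frontier}, which records for each active job the machine that runs it and the other machines that store it. This gives $k2^{k-1}$ possibilities per job. They conclude by asking for a lower complexity, and for results on clique-width and on local tree-width, with planar graphs in mind. We are not aware of an earlier lower bound on the base of the exponential dependence on the width for this problem.

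\subsection{Related problems}
Optimal bases under the Strong Exponential Time Hypothesis (SETH)~\cite{IP01} were established for several classical problems on graphs of bounded tree-width by Lokshtanov, Marx and Saurabh~\cite{LMS18}. Lampis~\cite{Lam20} did so for coloring and clique-width, and introduced the constraint satisfaction problem from which we reduce. Van Geffen et al.~\cite{vGJKM20} used crossover gadgets to carry such bounds over to planar graphs of bounded cutwidth. For a problem with a global balance constraint, see the work of Hanaka, Kobayashi and Sone on bisection~\cite{HKS21}.

A schedule can be viewed as a homomorphism from $G$ to a fixed graph, subject to $2k$ budgets (Section~\ref{sec-def}). Without budgets, homomorphism problems were studied by Ganian et al.~\cite{GHKOS22} for clique-width and by Groenland et al.~\cite{GMNPR23} for cutwidth. Greilhuber et al.~\cite{GMOPRZ26} treat conservative finite-valued constraint problems for tree-width. We borrow two ideas from this line of work. Our clique-width algorithm is the signature-set algorithm of~\cite{GHKOS22} with costs added. Our cutwidth reduction passes information through a triangular submatrix of the compatibility matrix, called a half-induced matching in~\cite{GMNPR23}.

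These lower bounds do not settle our problem. Our target graph has a loop at every vertex, so a homomorphism always exists. For $k=2$ it is a path on four vertices with loops, for which even a homomorphism of minimum cost can be found in polynomial time on every graph~\cite{GHRY08}. The hardness has to come from the interaction of the budgets.

\subsection{Main Contribution}
For each of three width parameters we define a \emph{base} $\beta$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|l|ccc}
parameter & base $\beta$ & $k=2$ & $k=3$ & $k=4$\\ \hline
tree-width & $k2^{k-1}$ & 4 & 12 & 32\\
cutwidth & $k(k+1)/2$ & 3 & 6 & 10\\
clique-width & $(2^k-1)^2-k2^k+k(k+1)$ & 7 & 37 & 181
\end{tabular}
\end{center}
Given a decomposition of width $w$, we obtain a bi-criteria scheme running in time $\beta^w(|I|/\varepsilon)^{O(k)}$ (Theorem~\ref{th-upper}). This removes the tree-width from the exponent of $n$ and gives a bi-FPTAS for bounded clique-width.

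Our main result is that, under SETH, no bi-criteria scheme runs in time $(\beta-\delta)^w(|I|/\varepsilon)^{O(1)}$ for any $\delta>0$, even when all capacities are equal (Theorem~\ref{th-lower}). The bound for tree-width already holds for path decompositions. In this sense the combinatorial frontier of~\cite{AMR22} cannot be compressed.

For $k\geq 3$, the bounds for tree-width and cutwidth hold on planar graphs of maximum degree at most $5k$. For these values of $k$ we also show that such graphs admit no bi-FPTAS unless $\mathbf{P}=\mathbf{NP}$ (Theorem~\ref{th-planar}). Under that assumption, the result of~\cite{AMR22} does not extend to bounded local tree-width.

\subsection{Outline of the Paper}
Section~\ref{sec-def} fixes the notation, and Section~\ref{sec-dp} gives the algorithms. Section~\ref{sec-gadgets} shows how the budgets can enforce local constraints, and derives the hardness of planar graphs for $k\geq3$. Section~\ref{sec-lower} proves the main result, and Section~\ref{sec-conclu} lists some questions that it leaves aside.

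\section{Definitions}\label{sec-def}
We use tree decompositions, path decompositions and nice tree decompositions in the usual sense~\cite{Klo94}. The \emph{width} of an ordering $v_1,\ldots,v_n$ of the vertices is the largest number of edges in a \emph{cut}, that is, between $\{v_1,\ldots,v_i\}$ and $\{v_{i+1},\ldots,v_n\}$ for some $i$. The \emph{cutwidth} is the least width of an ordering. An ordering of width $w$ gives a path decomposition of width at most $w$: the $i$-th bag contains $v_i$ and the earlier vertices that have a neighbor among $v_i,\ldots,v_n$.

An \emph{expression of width $w$} builds a graph with vertex labels in $[w]$ by four operations: create a labeled vertex; take a disjoint union; rename label $i$ to $j$; add all edges between two distinct labels $i$ and $j$. The \emph{clique-width} is the least width of an expression for the graph. A \emph{decomposition} is a tree decomposition, an ordering or an expression, according to the parameter. It is counted in $|I|$. Hidden constants may depend on $k$, except in an explicit $O(k)$.

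A \emph{state} is a pair $(a,S)$ with $a\in S\subseteq[k]$. A job in this state \emph{runs} on $a$ and is \emph{stored} on the machines of $S$. There are $k2^{k-1}$ states. Two states $(a,S)$ and $(a',S')$ are \emph{compatible} if $a\in S'$ and $a'\in S$. A \emph{placement} of a graph gives each vertex $v$ a state $(\sigma(v),S(v))$ so that adjacent vertices have compatible states. Every schedule $\sigma$ gives a placement, with $S(v)=\sigma(\CN[v])$. Conversely, in the schedule $\sigma$ of a placement, machine $l$ uses memory at most $\sum_{v:\,l\in S(v)}m_v$.

A pair $(A,B)$ of nonempty subsets of $[k]$ is \emph{closed} if
\[
|A|=1\ \Rightarrow\ A\subseteq B \qquad\text{and}\qquad |B|=1\ \Rightarrow\ B\subseteq A .
\]
Each condition fails for $k(2^{k-1}-1)$ pairs, and both fail for $k(k-1)$ pairs. Hence there are $(2^k-1)^2-k2^k+k(k+1)$ closed pairs. The \emph{box} of a closed pair is the set $Q(A,B)$ of states $(a,S)$ with $a\in A$ and $B\subseteq S$. For every state $(a,S)$, the pair $(\{a\},S)$ is closed.

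In the \emph{decision problem} we are also given an integer $C$, and we ask whether some feasible schedule has makespan at most $C$. We write $W$ for the largest number in the input. A bi-criteria scheme solves the decision problem: run it with $\varepsilon=1/(W+1)$, stop it if it exceeds its time bound, and check its output. By integrality, on a yes-instance the output is feasible and has makespan at most $C$.

SETH states that for every $\delta>0$ there is an $r$ such that $r$-SAT on $N$ variables cannot be solved in time $(2-\delta)^NN^{O(1)}$. We use it only through the following result.

\begin{proposition}[Lampis, {\cite[Theorem 2]{Lam20}}]\label{prop-csp}
Assume SETH. For every integer $\beta\geq 2$ and every $\delta>0$ there is an $r$ such that the following problem cannot be solved in time $(\beta-\delta)^NN^{O(1)}$. Given $N$ variables over a domain of size $\beta$, and constraints on at most $r$ variables each, described by their satisfying tuples, decide whether some assignment satisfies all constraints.
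\end{proposition}

\section{Approximation Schemes Using Dynamic Programming}\label{sec-dp}
We round the data and then compute all achievable vectors of loads and memory sizes. The dynamic programs are of a standard kind once their tables are indexed by the right objects.

\begin{theorem}\label{th-upper}
Fix $k\geq2$ and one of the three parameters, with base $\beta$. Given a decomposition of width $w$, the problem $Pk|G,mem|C_{max}$ has a bi-criteria scheme running in time $\beta^w(|I|/\varepsilon)^{O(k)}$.
\end{theorem}

For graphs of bounded clique-width, an expression of bounded width can be found in polynomial time~\cite{OS06}. These graphs thus admit a bi-FPTAS even if no expression is given.

\subsection{Rounding}
Let $R:=\lceil n/\varepsilon\rceil$ and $p_{\max}:=\max_j p_j$. Put $\hat p_j:=\lfloor Rp_j/p_{\max}\rfloor$, or $\hat p_j:=0$ if $p_{\max}=0$. Let $\hat m_{j,l}$ be $0$ if $m_j=0$, be $R+1$ if $m_j>M_l$, and be $\lfloor Rm_j/M_l\rfloor$ otherwise. The \emph{cost} $\mu_j(a,S)$ of job $j$ in state $(a,S)$ is a vector with $k$ time coordinates and $k$ memory coordinates. Its time coordinate $a$ is $\hat p_j$, its memory coordinate $l$ is $\hat m_{j,l}$ for each $l\in S$, and its other coordinates are zero. The cost of a placement is the sum of the costs of the jobs.

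Among the placements whose memory coordinates are all at most $R$, we return one that minimizes the largest time coordinate. The placement of an optimal feasible schedule is a candidate. Rounding loses less than one unit per job, so the returned makespan is at most $OPT+np_{\max}/R\leq(1+\varepsilon)OPT$. No job with $m_j>M_l$ is stored on $l$, so machine $l$ uses memory at most $(R+n)M_l/R\leq(1+\varepsilon)M_l$.

It remains to compute the set of costs of all placements, with one witness per cost. Any set of costs has size $(n/\varepsilon)^{O(k)}$. Unions and sums $F+F':=\{f+f':f\in F,f'\in F'\}$ of such sets therefore take time $(n/\varepsilon)^{O(k)}$.

\subsection{The Dynamic Programming Algorithms}
{\bf Tree-width.} Take a nice tree decomposition of the same width whose root bag is empty. Consider a node $u$ with bag $X_u$ and a placement $f$ of $G[X_u]$. Let $F_u[f]$ be the set of total costs of the vertices forgotten in the subtree of $u$, over all extensions of $f$ to a placement of the graph induced by the bags of that subtree. At a Leaf node, $F_u[f]=\{0\}$. At an Introduce node with child $c$, $F_u[f]=F_c[f|_{X_c}]$. At a node that forgets $j$, it is the union of the sets $F_c[f']+\{\mu_j(f'(j))\}$ over the placements $f'$ of $G[X_c]$ that extend $f$. At a Join node, it is the sum of the two entries for $f$. Each node takes $O(\beta^w)$ operations on sets.

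\smallskip
{\bf Cutwidth.} A \emph{tag} is a set of one or two machines, so there are $k(k+1)/2$ tags. A state $(a,S)$ \emph{fits} the tag $L$ if $a\in L\subseteq S$. Two states $(a,S)$ and $(a',S')$ are compatible if and only if they fit a common tag. Indeed, compatible states both fit $\{a,a'\}$, and a common tag $L$ gives $a\in L\subseteq S'$ and $a'\in L\subseteq S$.

Let $\lambda$ assign tags to the edges of the $i$-th cut. Let $F_i[\lambda]$ be the set of costs of the placements of $G[\{v_1,\ldots,v_i\}]$ in which the left end of every cut edge fits the tag of that edge. To pass from $i-1$ to $i$, we treat each state $s$ of $v_i$ in turn. For every tagging of the edges that pass over $v_i$, take the union of the entries of $F_{i-1}$ that extend it by tags that $s$ fits, and add $\mu_{v_i}(s)$. Insert the result into every entry of $F_i$ that extends the same tagging by tags that $s$ fits. Each entry of either table is accessed at most once per state, so this takes $O(\beta^w)$ operations.

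\smallskip
{\bf Clique-width.} For a nonempty set $U$ of states, let $A(U)$ be the set of their first components and $B(U)$ the intersection of their second components. Suppose that $B(U)\neq\emptyset$. The \emph{hull} of $U$ is $(A(U)\cup B(U),B(U))$ if $|B(U)|=1$, and $(A(U),B(U))$ otherwise. Two sets of states are \emph{compatible} if each state of one is compatible with each state of the other.

\begin{lemma}\label{lem-hull}
The hull of $U$ is closed. Its box contains $U$ and is contained in every box that contains $U$. If two nonempty sets of states are compatible, then their hulls exist and have compatible boxes.
\end{lemma}
\begin{proof}
If the first component of the hull is $\{a\}$, then all states of $U$ run on $a$, so $a\in B(U)$. The other condition for being closed holds by construction, and the box clearly contains $U$. If $U\subseteq Q(A,B)$ with $(A,B)$ closed, then $A(U)\subseteq A$ and $B\subseteq B(U)$. When $|B(U)|=1$ we also have $B(U)=B\subseteq A$. This proves the minimality.

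If $U$ and $U'$ are compatible, then $A(U)\subseteq B(U')$ and $A(U')\subseteq B(U)$. If moreover $B(U)=\{l\}$, then all states of $U'$ run on $l$, so $l\in B(U')$. The same holds with $U$ and $U'$ exchanged. Thus the first component of each hull lies in the second component of the other. \qed
\end{proof}

At a node of the expression, a label is \emph{live} if some vertices carry it and a later operation joins these vertices to a nonempty label class. Let $\lambda$ assign a closed pair $\lambda_i$ to each live label $i$. Let $F[\lambda]$ be the set of costs of the placements of the current graph in which each vertex with a live label $i$ has its state in $Q(\lambda_i)$.

For a single vertex, $F$ is computed directly. For a disjoint union, $F[\lambda]$ is the sum of the entries for the two restrictions of $\lambda$. For the renaming of $i$ to $j$, it is the child's entry in which $i$ and $j$, where live, both receive $\lambda_j$. Finally, consider an operation that joins two nonempty classes $i$ and $j$. Then $F[\lambda]$ is the union of the child's entries $\lambda'$ such that
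\begin{itemize}
\item $\lambda'$ agrees with $\lambda$ outside $\{i,j\}$,
\item $Q(\lambda'_i)$ and $Q(\lambda'_j)$ are compatible, and
\item $Q(\lambda'_h)\subseteq Q(\lambda_h)$ for each $h\in\{i,j\}$ that is still live.
\end{itemize}
Every placement counted by such an entry is counted by $F[\lambda]$. For the converse, let $\lambda'_i$ and $\lambda'_j$ be the hulls of the sets of states used on the two classes, and apply Lemma~\ref{lem-hull}. Each node takes $O(\beta^w)$ operations, and no label is live at the root. This proves Theorem~\ref{th-upper}.

\section{Enforcing Local Constraints with the Budgets}\label{sec-gadgets}
Every $\sigma$ becomes a placement if all jobs are stored everywhere. We first show that the budgets allow exact counts to be prescribed on a few sets of vertices. We then use these counts to build gadgets.

\subsection{Prescribing Counts}
Let $G$ be a graph with vertex set $V$, and let $\CK$ be a family of nonempty subsets of $V$ with $V\in\CK$. The \emph{profile} of a placement consists of the numbers
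\[
\run(K,l):=|\{v\in K:\sigma(v)=l\}|,\qquad \mem(K,l):=|\{v\in K:l\in S(v)\}|
\]
for $K\in\CK$ and $l\in[k]$. Put $\Pi:=\prod_{K\in\CK}(|K|+1)$. Let $G^+$ be obtained from $G$ by attaching $k$ pendant vertices $v^1,\ldots,v^k$ to each $v\in V$, and adding $k$ isolated vertices $z_1,\ldots,z_k$.

\begin{lemma}\label{lem-count}
The set of profiles of all placements of $G$ can be computed in time $\Pi^{O(1)}$ using $\Pi^{O(1)}$ calls to the decision problem. Each call has neighborhood graph $G^+$, equal capacities, and $W\leq2\Pi^{k+1}$.
\end{lemma}
\begin{proof}
Write $K^l:=\{v^l:v\in K\}$. List the sets $K$ and $K^l$, for $K\in\CK$ and $l\in[k]$, as $K_1,\ldots,K_s$. Put $\omega_i:=\prod_{j<i}(|K_j|+1)$ and $\Omega:=\Pi^{k+1}$. Every integer from $0$ to $\Omega-1$ has a unique representation $\sum_i c_i\omega_i$ with integers $0\leq c_i\leq|K_i|$, and $\sum_i|K_i|\omega_i=\Omega-1$.

A \emph{table} consists of integers $q(K_i,l)\geq0$ with $\sum_l q(K_i,l)=|K_i|$ for every $i$. There are at most $\Omega^k$ tables, and we make one call for each. We set $C:=2\Omega$ and give each machine capacity $|V|$. A vertex $u\notin\{z_1,\ldots,z_k\}$ has processing time $\sum_{i:\,u\in K_i}\omega_i$. Its memory size is $1$ if $u\in V$ and $0$ otherwise. Finally,
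\[
p_{z_l}:=2\Omega-\sum_i q(K_i,l)\,\omega_i,\qquad m_{z_l}:=|V|-q(V^l,l).
\]
If the answer is yes, we output the profile given by $\run(K,l)=q(K,l)$ and $\mem(K,l)=q(K^l,l)$.

Suppose that $\sigma$ is a feasible schedule of makespan at most $C$. Since $p_{z_l}>\Omega$, the jobs $z_l$ run on different machines. The capacities are equal, so we may assume that $\sigma(z_l)=l$. The total processing time is $kC$, hence every load equals $C$. By uniqueness of the representation, exactly $q(K_i,l)$ jobs of $K_i$ run on machine $l$.

For $v\in V$, let $S(v)$ be the set of machines that run $v$ or a neighbor of $v$ in $G^+$. This defines a placement of $G$. By the memory constraint, at most $q(V^l,l)$ vertices $v$ have $l\in S(v)$. On the other hand, exactly $q(V^l,l)$ vertices $v$ have $\sigma(v^l)=l$, and each of them has $l\in S(v)$. Therefore $l\in S(v)$ if and only if $\sigma(v^l)=l$, and the placement has the profile that we output.

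Conversely, take any placement of $G$. Run $z_l$ on $l$. Run $v^l$ on $l$ if $l\in S(v)$, and on $\sigma(v)$ otherwise. The machines that need the data of $v$ are then exactly those of $S(v)$. Let $q(K_i,l)$ be the number of jobs of $K_i$ that run on $l$. For this table, the schedule is feasible and has makespan $C$, and we output the profile of the placement. \qed
\end{proof}

\subsection{Bits, Ports and Sensors}
An \emph{$l$-link} is an ordered pair $(u,v)$ of equal or adjacent vertices. In every placement, $\sigma(u)=l$ implies $l\in S(v)$. The link is \emph{tight} if these two conditions are equivalent. Consider a family of $l$-links whose first entries are distinct and form a set $K$, and whose second entries are distinct and form a set $K'$. Then
\begin{equation}\label{eq-tight}
\text{all links of the family are tight}\iff \run(K,l)=\mem(K',l).
\end{equation}
So two sets suffice to make arbitrarily many links tight. Each gadget below comes with requirements, most of which ask for a link to be tight. A placement is \emph{valid} if it meets the requirements of all gadgets in the graph.

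\smallskip
{\bf Bits.} A \emph{bit} is a vertex $t$ for which the $1$-link $(t,t)$ must be tight. Its \emph{value} is $1$ if $\sigma(t)=1$ and $0$ otherwise. In a valid placement, adjacent bits have the same value: if one runs on machine $1$, then the other is stored there, and so runs there. The \emph{standard states} of a bit are $(1,[k])$ for value $1$ and $(2,[k]\setminus\{1\})$ for value $0$. Both meet the requirement, and both are stored on machine $2$.

\smallskip
{\bf Ports.} A \emph{port} is an independent set $U=\{u_1,\ldots,u_k,u'_1,\ldots,u'_k\}$. In a \emph{small} port these $2k$ names denote one vertex. In a \emph{large} port they denote distinct vertices. The \emph{reading} of the port in a placement is the pair
\[
\bigl(\{l:\sigma(u_l)=l\},\ \{l:l\in S(u'_l)\}\bigr).
\]
The port \emph{shows} a closed pair $(A,B)$ if its reading is $(A,B)$ and all its vertices have states in $Q(A,B)$.

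A small port in state $(a,S)$ shows $(\{a\},S)$. A large port can show every closed pair $(A,B)$, as follows. Fix $a\in A$. Give $u_l$ the state $(l,[k])$ if $l\in A$, and $(a,[k])$ otherwise. Give $u'_l$ the state $(a,[k])$ if $l\in B$. Otherwise give it the state $(a',[k]\setminus\{l\})$ for some $a'\in A\setminus\{l\}$, which exists because the pair is closed.

\smallskip
{\bf Sensors.} A sensor copies one entry of the reading of a port $U$ to a bit. For each $l\in[k]$ there are two kinds.
\begin{itemize}
\item A \emph{run-sensor} for $l$ is a path $d,y,t$ of new vertices, with $d$ adjacent to all of $U$. The $l$-link $(u_l,d)$ must be tight.
\item A \emph{store-sensor} for $l$ is a path $e,d,y,t$ of new vertices, with $e$ adjacent to all of $U$. The $l$-links $(e,u'_l)$ and $(e,d)$ must be tight.
\end{itemize}
In both kinds, $t$ is a bit, called the \emph{terminal}. The $l$-link $(y,d)$ and the $1$-link $(y,t)$ must be tight. We also require $\sigma(y)\in\{l,\bar l\}$, where $\bar l:=2$ if $l=1$ and $\bar l:=1$ otherwise.

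For a reading $(A,B)$, call the run-sensor for $l$ \emph{active} if $l\in A$, and the store-sensor for $l$ \emph{active} if $l\in B$. The \emph{signal} of a sensor for $l=1$ is $1$ if it is active and $0$ if not. For $l\neq1$ the signal is $0$ if it is active and $1$ if not. The signals of the $2k$ different sensors together determine the reading.

\begin{lemma}\label{lem-sensor}
In a valid placement, the value of the terminal of a sensor is its signal. Conversely, if a port shows a closed pair, then its states extend to any sensor attached to it so that the requirements of the sensor hold and the terminal is in a standard state.
\end{lemma}
\begin{proof}
By the tight $l$-links, the sensor is active if and only if $l\in S(d)$, which holds if and only if $\sigma(y)=l$. By the tight $1$-links, $t$ has value $1$ if and only if $\sigma(y)=1$. Since $\sigma(y)\in\{l,\bar l\}$, the first claim follows.

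Now let the port show $(A,B)$. If the sensor is active, put $S(d):=[k]$ and give $y$ the state $(l,[k])$. Otherwise put $S(d):=[k]\setminus\{l\}$ and give $y$ the state $(\bar l,[k])$. Give $t$ the standard state of value $1$ if $\sigma(y)=1$, and that of value $0$ otherwise. The edges $dy$ and $yt$ then have compatible ends, and their links are tight.

In a run-sensor we have $A\subseteq S(d)$. We run $d$ on a machine of $B\cap S(d)$. This set could only be empty if $B=\{l\}$ and $l\notin A$, which is impossible for a closed pair. Thus the state of $d$ is compatible with every state of $Q(A,B)$, and $(u_l,d)$ is tight.

In a store-sensor, let $a:=l$ if $l\in B$, and let $a$ be any element of $B$ otherwise. Then $a\in B\cap S(d)$. Give $e$ the state $(a,[k])$ and run $d$ on $a$. The state of $e$ is compatible with that of $d$ and with every state of $Q(A,B)$. The links $(e,u'_l)$ and $(e,d)$ are tight. \qed
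\end{proof}

\subsection{Grids}
A \emph{grid} has $\theta\geq1$ rows, $s\geq1$ columns and a set of \emph{marked} cells $(i,j)\in[\theta]\times[s]$. Row $i$ is a path of bits $\rho_{i,1},\ldots,\rho_{i,s+1}$, and column $j$ is a path of bits $\gamma_{1,j},\ldots,\gamma_{\theta+1,j}$. These paths are vertex-disjoint. Each marked cell has one more vertex $o_{i,j}$, its \emph{valve}, adjacent to $\rho_{i,j}$ and $\gamma_{i,j}$. The $1$-link $(\gamma_{i,j},o_{i,j})$ must be tight.

Draw the rows from left to right and the columns from top to bottom, so that the edge $\rho_{i,j}\rho_{i,j+1}$ crosses the edge $\gamma_{i,j}\gamma_{i+1,j}$. The valve fits in the upper left corner of this crossing, and there are no other crossings.

When $k\geq3$, we replace every crossing by a \emph{crossover}. This is a new small port $c$ with two store-sensors for machine $1$, drawn to the left and to the right, and two store-sensors for machine $2$, drawn upwards and downwards. We delete the two crossing edges and join each of their four ends to the terminal on its side. The memory of machine $1$ then carries the row through $c$, and that of machine $2$ carries the column.

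\begin{lemma}\label{lem-grid}
\begin{enumerate}
\item In a valid placement, the bits of a row have a common value, and so do the bits of a column. If $(i,j)$ is marked and column $j$ has value $0$, then row $i$ has value $0$.
\item Any values of the rows and columns that satisfy these implications are attained by a valid placement of the grid with all bits in standard states.
\item The grid has $O(\theta s)$ vertices, maximum degree at most $4$, and an ordering of width $\theta+O(1)$. For $k\geq3$ it is drawn without crossings in a rectangle, with the ends of the rows on the left and right sides.
\end{enumerate}
\end{lemma}
\begin{proof}
Adjacent bits have equal values. By Lemma~\ref{lem-sensor}, so do opposite terminals of a crossover. If $(i,j)$ is marked and row $i$ has value $1$, then $1\in S(o_{i,j})$, and the tight link gives $\sigma(\gamma_{i,j})=1$. This proves the first item.

For the second, give the bits of the rows and columns their standard states. Give a valve the state $(2,[k])$ if its column has value $1$, and $(2,[k]\setminus\{1\})$ otherwise. In the latter case both of its neighbors run on machine $2$. So in both cases its edges have compatible ends and its link is tight. Give the center of a crossover the state $(3,S)$, where $S\subseteq\{1,2,3\}$ contains $1$ exactly when the row has value $1$, and contains $2$ exactly when the column has value $0$. Lemma~\ref{lem-sensor} extends this to the four sensors. Each terminal gets the same standard state as the row or column bit next to it.

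For the ordering, list the cells column by column, each column from top to bottom. Cell $(i,j)$ consists of $\rho_{i,j}$, $\gamma_{i,j}$ and its valve and crossover, if present. Put $\gamma_{\theta+1,j}$ at the end of column $j$, and the bits $\rho_{i,s+1}$ at the very end. A cut contains at most one edge between cells for each row, and $O(1)$ other edges. The remaining claims follow from the construction. \qed
\end{proof}

In all graphs below, different ports are disjoint, and no port has more than two sensors of the same kind for the same machine.

\begin{lemma}\label{lem-valid}
In such a graph there are $O(k)$ sets of vertices whose counts $\run$ and $\mem$ determine whether a placement is valid.
\end{lemma}
\begin{proof}
Apply~(\ref{eq-tight}) to the family of links $(t,t)$ of all bits, and to the family of links of all valves. Split the sensors into at most $4k$ groups, each consisting of sensors of one kind, for one machine, on different ports. Within a group, the links in a given position form a family to which~(\ref{eq-tight}) applies. The restriction on $\sigma(y)$ says that the set $K$ of the vertices $y$ of the group has $\run(K,a)=0$ for all $a\notin\{l,\bar l\}$. \qed
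\end{proof}

A single grid already gives the hardness of planar graphs. The argument is the classical reduction from \textsc{Clique} to partially ordered knapsack~\cite{JN83}, carried out inside a grid.

\begin{theorem}\label{th-planar}
Fix $k\geq3$. Unless $\mathbf{P}=\mathbf{NP}$, the problem $Pk|G,mem|C_{max}$ has neither a pseudo-polynomial algorithm nor a bi-FPTAS on planar graphs of maximum degree at most $k+4$, even with equal capacities.
\end{theorem}
\begin{proof}
Let $G_0$ be a graph with at least one edge, and let $\kappa\geq 2$. Let $G$ be the grid with a row for each vertex of $G_0$ and a column for each edge, where a cell is marked if the vertex belongs to the edge. By Lemma~\ref{lem-grid}, $G_0$ has a clique of size $\kappa$ if and only if some valid placement has exactly $\kappa$ rows and exactly $\binom{\kappa}{2}$ columns of value $0$.

This is a condition on the profile if $\CK$ consists of $V$, the sets of Lemma~\ref{lem-valid}, the set of first bits of the rows, and the set of first bits of the columns. The number of sets is constant, so $\Pi$ is polynomial in the size of $G_0$. Lemma~\ref{lem-count} decides the condition with polynomially many calls, all with polynomially bounded numbers. The graph $G^+$ is planar and has maximum degree at most $k+4$. \qed
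\end{proof}

\section{Optimality of the Three Bases}\label{sec-lower}
\begin{theorem}\label{th-lower}
Assume SETH. Fix $k\geq2$, $\delta\in(0,1]$, and one of the three parameters, with base $\beta$. No algorithm solves the decision problem in time $(\beta-\delta)^w(|I|+W)^{O(1)}$, even if a decomposition of width $w$ is given and all capacities are equal. Consequently, no bi-criteria scheme runs in time $(\beta-\delta)^w(|I|/\varepsilon)^{O(1)}$.

For tree-width, this holds even for path decompositions. For $k\geq3$, the bounds for tree-width and cutwidth hold on planar graphs of maximum degree at most $5k$.
\end{theorem}

We reduce from the problem of Proposition~\ref{prop-csp}. Each variable is carried by one vertex, one edge or one label, and the constraints are checked by grids. A grid can only test that certain rows have value $0$. We therefore arrange that all candidate assignments of a grid produce the same number of zeros, which turns this test into a test of equality. The graphs and numbers will have size $2^{o(N)}$. This is enough, since the assumed algorithm is polynomial in both.

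\subsection{The Reduction}
Apply Proposition~\ref{prop-csp} with $\beta$ and $\delta/2$ to obtain $r$, which we may assume to be at least $2$. From now on, hidden constants may also depend on $r$. Take an instance with $N$ variables, where $N$ is large.

\smallskip
{\bf Encoding the values.} We identify the domain with one of the following sets of size $\beta$. Each value has an \emph{input code} and an \emph{output code}, which are closed pairs.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l|l|l}
parameter & values & input code & output code & ports\\ \hline
tree-width & states $(a,S)$ & $(\{a\},S)$ & $(\{a\},S)$ & small\\
cutwidth & $(i,j)$, $1\leq i\leq j\leq k$ & $(\{j\},\{i,j\})$ & $(\{i\},\{i,j\})$ & small\\
clique-width & closed pairs $(A,B)$ & $(A,B)$ & $(A,B)$ & large
\end{tabular}
\end{center}
In each case either code determines the value, and a port of the stated size can show every code.

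\smallskip
{\bf Blocks and types.} Split the variables into $b:=\lceil\log_2N\rceil\geq r$ nonempty \emph{blocks} of size at most $\lceil N/b\rceil$. The \emph{type} of an assignment records, for each block and each value, how many variables of the block take that value. There are at most $(N+1)^{\beta b}=2^{o(N)}$ types. We try them all, so fix a type $\tau$.

\smallskip
{\bf Steps.} Arrange the blocks in a list. A \emph{step} selects $r$ consecutive blocks of the list and permutes them. One step can exchange any two neighboring blocks, so fewer than $b^2$ steps can bring any $r$ blocks together. We thus obtain a sequence of $T\leq b^{r+2}$ steps in which every set of $r$ blocks is selected at least once.

Let $X_h$ be the union of the blocks selected at step $h$. Let $\CA_h$ be the set of assignments of $X_h$ that have the counts prescribed by $\tau$ on these blocks and satisfy every constraint whose variables lie in $X_h$. If some $\CA_h$ is empty, we reject $\tau$.

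\smallskip
{\bf The graph.} For each step $h$ and each $x\in X_h$, create an \emph{input port} and an \emph{output port}, and attach the $2k$ different sensors to each. Step $h$ thus has $\theta_h:=4k|X_h|$ sensors. For $\alpha\in\CA_h$, let $\word(\alpha)\in\{0,1\}^{\theta_h}$ list their signals when, for every $x$, the two ports of $x$ read the input and output codes of $\alpha(x)$. Distinct assignments have distinct words. All $\alpha\in\CA_h$ use the same multiset of values, so their words have the same number $\nu_h$ of zeros.

Add a grid for step $h$, with a row for each of these sensors and a column for each $\alpha\in\CA_h$. Mark the cell $(i,\alpha)$ if $\word(\alpha)_i=0$. Join the terminal of each input sensor to the left end of its row, and the terminal of each output sensor to the right end of its row.

Finally, let $h<h'$ be two successive steps among those that select a variable $x$. For tree-width and clique-width, we identify the output port of $x$ at step $h$ with its input port at step $h'$. For cutwidth, we join these two vertices by an edge, called a \emph{wire}. Let $G$ be the resulting graph.

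A placement of $G$ is \emph{accepting} if it is valid, exactly $\nu_h$ rows of the grid of step $h$ have value $0$ for every $h$, and exactly $T$ columns have value $0$ over all grids together.

\subsection{Reduction Correctness}
\begin{lemma}\label{lem-correct}
The graph $G$ has an accepting placement if and only if some assignment of type $\tau$ satisfies all constraints.
\end{lemma}
\begin{proof}
Let $\alpha$ be such an assignment. Let each port of a variable $x$ show the corresponding code of $\alpha(x)$. Identified ports receive the same code. The ends of a wire receive states $(i,\{i,j\})$ and $(j,\{i,j\})$, which are compatible. Extend the placement to the sensors by Lemma~\ref{lem-sensor}. In the grid of step $h$, give the rows the values $\word(\alpha|_{X_h})$, give the column $\alpha|_{X_h}$ the value $0$, and give all other columns the value $1$. Lemma~\ref{lem-grid} realizes these values. Each terminal has the same standard state as the end of its row, so we obtain an accepting placement.

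Conversely, take an accepting placement. By Lemma~\ref{lem-sensor}, the values of the rows are the signals of their sensors. Suppose that the column $\alpha$ of step $h$ has value $0$. By Lemma~\ref{lem-grid}, the $\nu_h$ rows in which $\word(\alpha)$ is zero have value $0$. Exactly $\nu_h$ rows have value $0$, so the values of the rows are exactly $\word(\alpha)$. Since the words are distinct, each grid has at most one column of value $0$. There are $T$ such columns in total, hence each grid has exactly one, say $\alpha_h$. The ports of $x$ at step $h$ then read the codes of $\alpha_h(x)$.

We claim that the assignments $\alpha_h$ agree. Let $h<h'$ be two successive steps among those that select a block $Y$. For tree-width and clique-width, the two steps share a port for each $x\in Y$, so $\alpha_h(x)=\alpha_{h'}(x)$.

For cutwidth, write $\alpha_h(x)=(i_x,j_x)$ and $\alpha_{h'}(x)=(i'_x,j'_x)$. The ends of the wire of $x$ have states $(i_x,\{i_x,j_x\})$ and $(j'_x,\{i'_x,j'_x\})$. Compatibility gives $i_x\in\{i'_x,j'_x\}$ and $j'_x\in\{i_x,j_x\}$. Hence
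\[
i'_x\leq i_x\qquad\text{and}\qquad j'_x\leq j_x\qquad\text{for all }x\in Y.
\]
Both assignments use the same multiset of values on $Y$. Therefore $\sum_{x\in Y}(i_x+j_x)=\sum_{x\in Y}(i'_x+j'_x)$, and all these inequalities are equalities.

The $\alpha_h$ thus combine into one assignment of type $\tau$. The variables of any constraint lie in at most $r$ blocks, and so in some $X_h$. Hence the constraint is satisfied. \qed
\end{proof}

\subsection{Reduction Complexity}
Let $\theta:=\max_h\theta_h=O(N/\log N)$. We have $|\CA_h|\leq\beta^{r\lceil N/b\rceil}=2^{o(N)}$. Thus $G^+$ has $2^{o(N)}$ vertices and can be built in time $2^{o(N)}$.

\begin{lemma}\label{lem-width}
In time $2^{o(N)}$ one can compute a path decomposition, an ordering or an expression of $G^+$, according to the parameter, of width $N+O(\theta)$. If $k\geq3$ and the parameter is tree-width or cutwidth, then $G^+$ is planar and has maximum degree at most $5k$.
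\end{lemma}
\begin{proof}
We ignore the isolated vertices $z_l$, which can be added at the end. Let $\Gamma_h$ consist of the ports, sensors and grid of step $h$, with their pendant vertices. Order it as follows: the input ports and their sensors, the grid as in Lemma~\ref{lem-grid}, then the output sensors and their ports. Pendant vertices come directly after their neighbor, and add at most $k$ edges to a cut. Only $O(\theta)$ other edges of $\Gamma_h$ lie outside the grid. So this ordering has width $O(\theta)$.

\smallskip
{\bf Cutwidth.} Concatenate the orderings. Within a step the input ports precede the output ports, so a cut contains at most one wire per variable. The width is at most $N+O(\theta)$.

\smallskip
{\bf Tree-width.} The ordering of $\Gamma_h$ gives a path decomposition of $\Gamma_h$ of width $O(\theta)$. Add to all its bags the input and output ports of step $h$. For each $x\notin X_h$, also add the output port of $x$ at the last earlier step that selects $x$, if there is one. A port shared by steps $h<h'$ now lies in all bags of the steps from $h$ to $h'$. We keep its pendant vertices only in step $h$. The concatenation is a path decomposition of $G^+$ of width at most $N+O(\theta)$.

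\smallskip
{\bf Clique-width.} Reserve one label for each variable, and one \emph{dead} label that is never joined. Create the vertices in the concatenated order, skipping those that exist already. A new vertex receives a private label, which is joined to the labels of its earlier neighbors. A vertex that is not in an output port of the current step has its private label renamed to the dead label once all its neighbors exist. At the end of step $h$, for each $x\in X_h$, we first rename the label of $x$ to the dead label. We then rename the private labels of the output port of $x$ to the label of $x$.

Every later neighbor of this port belongs to a sensor and is adjacent to the whole port. So the joins create exactly the edges of $G^+$. The vertices that hold private labels at any time are the new vertex, the left ends of the edges in a cut of $\Gamma_h$, and the vertices of the output ports of step $h$. There are $O(\theta)$ of them.

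\smallskip
{\bf Planarity.} Let $k\geq3$, and first join the ports by wires in both cases. Draw $N$ horizontal lines, occupied by the variables in the order of the current list of blocks. Give the steps disjoint vertical strips, from left to right. The variables of $X_h$ occupy consecutive lines, and we draw step $h$ in a rectangle that covers exactly these lines. Its input ports lie on the left side, in the order before the step. Its output ports lie on the right side, in the order after the step.

In the grid, list first the rows of the input sensors and then those of the output sensors, each in the order of their ports. The input sensors can then be drawn to the left of the grid, and the output sensors to its right, without crossings. The wires follow the horizontal lines. For tree-width we contract the wires, which preserves planarity. Adding pendant vertices also preserves it.

In $G$, a small port has degree at most $4k$, and every other vertex has degree at most $4$. Passing to $G^+$ adds $k$. \qed
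\end{proof}

We can now finish the proof of Theorem~\ref{th-lower}. Let $\CK$ consist of $V$, the sets of Lemma~\ref{lem-valid}, the set of first bits of all columns, and, for each $h$, the set of first bits of the rows of step $h$. The profile determines whether a placement is accepting. The family has $O(k)$ sets of size $2^{o(N)}$, and $T\leq b^{r+2}$ sets of size at most $\theta$. Therefore
\[
\Pi\leq 2^{o(N)}\,(\theta+1)^{T}=2^{o(N)}.
\]

Suppose that the algorithm excluded by the theorem exists. For each of the $2^{o(N)}$ types, use it in Lemma~\ref{lem-count}, with the decomposition of Lemma~\ref{lem-width}, to decide whether an accepting placement exists. There are $2^{o(N)}$ calls in total. Each has equal capacities, $|I|+W=2^{o(N)}$, and $w\leq N+o(N)$. By Lemma~\ref{lem-correct}, we solve the constraint satisfaction instance in time
\[
2^{o(N)}(\beta-\delta)^{N+o(N)}=O\bigl((\beta-\delta/2)^N\bigr),
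\]
which contradicts Proposition~\ref{prop-csp}. By Lemma~\ref{lem-width}, all calls satisfy the further restrictions stated in the theorem. The claim on bi-criteria schemes follows by taking $\varepsilon=1/(W+1)$, as in Section~\ref{sec-def}. \qed

\section{Conclusion}\label{sec-conclu}
Under SETH, and for every fixed $k\geq2$, we have determined the best base of a bi-criteria scheme with polynomial dependence on $1/\varepsilon$, for tree-width, cutwidth and clique-width. A vertex of a separator needs all $k2^{k-1}$ states of the combinatorial frontier. An edge of a cut needs only an unordered pair of machines, so for large $k$ an ordering is the better tool on meshes whose cutwidth is close to their tree-width.

Our crossover runs its center on a third machine, so the results say nothing about two machines on planar graphs. The reductions use a very small $\varepsilon$, and they do not exclude a smaller base for each fixed $\varepsilon$. Finally, we have not tried to optimize the factor $(|I|/\varepsilon)^{O(k)}$. It would be interesting to know the best exponent of $1/\varepsilon$ that is compatible with the optimal bases.

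\end{document}
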